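# Beyond Laminar Demand Sets in Participatory Budgeting with Resource Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Gujar, Padala, Suzuki and Vollen gave an FPTAS for welfare maximization subject to weak participation when agents are single-minded and their demand sets are laminar. We ask how far laminarity can be relaxed. We introduce the *petal number* of a set family, which is at most one exactly for laminar families. For single-minded instances with $m$ projects and petal number $k$, we approximate welfare within $1-\epsilon$, with or without weak participation, in time $m^k\cdot\mathrm{poly}(\text{input size}/\epsilon)$. The same holds for Set Union Knapsack. Under the Strong Exponential Time Hypothesis, the exponent cannot be lowered to $(1-\delta)k$ for any of the three problems. Without the participation constraint, the parameter gives a dichotomy. Every class defined by finitely many forbidden patterns either has bounded petal number, and hence an FPTAS, or makes welfare NP-hard to approximate within any factor.

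## 1 Introduction

Communities without a common treasury can still fund public projects by pooling their money. Aziz et al. [3] model this as *participatory budgeting (PB) with resource pooling*, where each agent has a budget and a quasi-linear utility. They study two objectives. The first, UWO, is to maximize utilitarian welfare within the pooled budget. The second, UWO-WP, adds *weak participation*: nobody pays more than the outcome is worth to her.

Projects are often useful only in combination. A town may gain nothing from a flood wall until every section along its stretch of river is built. Such an agent is *single-minded*, and the projects she needs form her *demand set*. Aziz et al. give a fully polynomial time approximation scheme (FPTAS) for UWO-WP when demand sets are *laminar*, so that any two are nested or disjoint. They obtain the same for the Set Union Knapsack problem (SUKP). However, two towns with partly overlapping stretches already violate laminarity. We study how much overlap an approximation algorithm can tolerate.

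**Contributions.** In Section 3, we define the *petal number*. Informally, it counts the independent ways in which a connected group of projects can be extended.

In Section 4, we show that any demand family of petal number $k$ can encode Subset Sum on $k$ numbers. We then prove that a class defined by finitely many forbidden patterns either has bounded petal number or makes UWO NP-hard to approximate within any factor. Under a circuit lower bound for 3-SAT, we also characterize quasi-polynomial approximability of UWO for arbitrary classes.

In Section 5, we extend both laminar approximation schemes of [3] to every fixed petal number $k$, and give one for UWO. The running time is $m^k$ times a fixed polynomial. In Section 6, we show that the coefficient of $k$ in this exponent is optimal under the Strong Exponential Time Hypothesis (SETH).

The dichotomy concerns UWO, and we do not obtain one for UWO-WP. In Section 7, we show that UWO-WP is already as hard as the general single-minded problem when the demand sets form two partitions. Table 1 lists the results.

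| Demand sets | UWO | UWO-WP |
|---|---|---|
| Petal number $\le k$: algorithm | FPTAS, time $m^k\cdot\mathrm{poly}$ | FPTAS, time $m^k\cdot\mathrm{poly}$ (laminar case in [3]) |
| Petal number $\le k$: time $m^{(1-\delta)k}\cdot\mathrm{poly}$ | No finite ratio† | No FPTAS† |
| Finitely many forbidden patterns, unbounded petal number | No finite ratio\* | Not classified |
| Two partitions | No finite ratio\* | As hard as the general single-minded case |

*Table 1: Results for single-minded agents. \*In polynomial time, assuming P ≠ NP. †Assuming SETH, with the degree of the polynomial independent of $k$.*

## 2 Related Work

**Resource Pooling.** For additive valuations, Aziz et al. [3] show that UWO has an FPTAS while UWO-WP is inapproximable. Their reduction uses a project that is affordable only after an exact number problem has been solved, and our Lemma 1 adapts this idea. Damle et al. [6] study equilibria in a related crowdfunding model with budgets.

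**Knapsack with Dependencies.** SUKP was studied by Goldschmidt et al. [8] and Arulselvan [2]. On unrestricted families it has no constant approximation under the Small Set Expansion Hypothesis, unless P = NP [13, Lemma 4]. Approximation schemes are known for knapsack under tree orders [11], two-dimensional orders [12] and chordal conflict graphs [15]. The algorithm of [3] rests on the last of these. UWO differs from these problems because its objective subtracts costs, and we will see that it is inapproximable even when the incidence graph is a tree. We use standard profit scaling [9].

**Forbidden Patterns.** Gartland et al. [7] complete a dichotomy between quasi-polynomial time and NP-hardness for independent set under finitely many forbidden induced subgraphs. We know of no earlier classification for UWO. Our Lemma 2 is in the spirit of the theorems on unavoidable connected induced subgraphs in [1, 5]. Our Lemma 4 is a local analogue of the fact that graphs without large induced matchings have few maximal independent sets [4].

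**Fine-Grained Lower Bounds.** SETH [10] asserts that for every $\delta>0$ there is a $d$ such that $d$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$. Our reduction starts from the usual split of the variables into groups, as in [14].

## 3 Preliminaries

### 3.1 Model

An instance $I$ has $n$ agents and a set $M$ of $m$ projects. Project $j$ has cost $C_j$. Agent $i$ has a budget $b_i$, a nonempty demand set $D_i\subseteq M$, and a value $z_i$ that she receives if all of $D_i$ is funded. All numbers are nonnegative rationals, and $|I|$ is the encoding length. We do not require a project to be worth its cost on its own, since it may complete a demand set.

Let $B=\sum_i b_i$. For a bundle $W\subseteq M$, let $N_W=\{i: D_i\subseteq W\}$ be the set of satisfied agents. The social welfare and the excess payment are
$$\mathrm{SW}(W)=z(N_W)-C(W),\qquad \mathrm{PE}(W)=\sum_{i\in N_W}\min(b_i,z_i)-C(W).$$
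A bundle can be funded within the budgets and with weak participation exactly when $\mathrm{PE}(W)\ge0$ [3, Lemma 1]. The three problems are:

- **UWO:** maximize $\mathrm{SW}(W)$ subject to $C(W)\le B$.
- **UWO-WP:** maximize $\mathrm{SW}(W)$ subject to $\mathrm{PE}(W)\ge 0$.
- **SUKP:** maximize $z(N_W)$ subject to $C(W)\le B$.

An algorithm with any finite approximation ratio decides whether the optimum is positive.

### 3.2 Patterns and Flowers

The *incidence graph* $G$ joins each agent to the projects she demands. A *pattern* is a nonempty bipartite graph with an agent side and a project side. For a set $\mathcal F$ of patterns, an instance is *$\mathcal F$-free* if $G$ has no induced copy of a member of $\mathcal F$ that respects the sides. Laminarity means excluding the *crossing*, which is the five-vertex path whose ends are projects. Two vertex sets are *anticomplete* if they are disjoint and no edge joins them.

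**Definition 1 (Flower).** A *flower with $k$ petals* in $G$ consists of a connected vertex set $K$ (the *core*), agents $a_1,\dots,a_k\notin K$ (the *petals*) and projects $q_1,\dots,q_k\notin K$ (the *tips*), such that:

- every petal has a neighbor in $K$, and no tip does;
- $a_i$ is adjacent to $q_j$ if and only if $i=j$.

The *petal number* is the largest such $k$, or zero if there is no flower.

Two trees will recur. The *sunflower* has a central project and $k$ legs of the form agent–project. The *spider* has a central agent and $k$ legs of the form project–agent–project. Both are flowers with $k$ petals.

**Example 1.** The crossing is a flower with two petals. Conversely, in a flower with two petals, the first five vertices of a shortest path between the tips form a crossing. Hence a family is laminar exactly when its petal number is at most one.

Now let the projects be the nodes of a river network, modeled as a tree with $k$ leaves, and let each town demand a connected stretch. The projects in or adjacent to a core form a subtree. A petal demands the entire path from this subtree to its tip, so no other tip lies on that path. Extending these paths to leaves shows that the petal number is at most $k$.

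## 4 Inapproximability of UWO

The main result of this section is the following.

**Theorem 1.** *Let $\mathcal F$ be a finite set of patterns. If $\mathcal F$-free instances have bounded petal number, then UWO admits an FPTAS on them. Otherwise, it is NP-hard to decide whether the UWO optimum of an $\mathcal F$-free instance is positive.*

We first show that every large flower is hard. This does not yet give NP-hardness, because the flowers in a class could be enormous or difficult to find. The next two lemmas show how to generate them efficiently.

### 4.1 Encoding Subset Sum in a Flower

**Lemma 1.** *Suppose we are given an incidence graph $G$, a flower in $G$ with $k$ petals, and positive integers $\alpha_1,\dots,\alpha_k,\gamma$. In polynomial time we can choose costs, values and budgets for $G$ so that the UWO optimum is positive if and only if $\alpha(J)=\gamma$ for some $J\subseteq[k]$.*

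*Proof.* Let $\Lambda=\sum_j\alpha_j$, and start with all costs and values equal to zero. For each edge of a spanning tree of $K$, add $\Lambda$ to the value of its agent and to the cost of its project. Add $\gamma-\frac12$ to the cost of one project $q_0\in K$. Give petal $a_j$ value $2\alpha_j$ and tip $q_j$ cost $\alpha_j$. Choose budgets with total $B=C(K\cap M)+\gamma$.

If $\alpha(J)=\gamma$, fund everything except the tips $q_j$ with $j\notin J$. This costs $B$. It satisfies all core agents and exactly the petals indexed by $J$, so its welfare is $\frac12$.

Conversely, let $W$ be feasible with $\mathrm{SW}(W)>0$, and let $J$ index its satisfied petals. Call a tree edge *broken* if its project is funded but its agent is unsatisfied. A broken edge contributes $-\Lambda$ to the welfare, and every other tree edge contributes zero. Petals and tips together contribute at most $\alpha(J)\le\Lambda$.

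Hence no edge is broken and $J\ne\emptyset$. A satisfied petal forces some project of $K$ to be funded. As no edge is broken, all projects of $K$ are funded. Positive welfare now gives $\alpha(J)>\gamma-\frac12$, and feasibility gives $\alpha(J)\le\gamma$. ∎

### 4.2 Finitely Many Forbidden Patterns

A *twig* is an induced path of the form agent–project or project–agent–project. Its first vertex is its *head*. We write $P[x,y]$ for the subpath of $P$ from $x$ to $y$.

**Definition 2 (Garland).** A *garland with $r$ twigs* consists of an induced path $P$ from $x_1$ to $x_{r+1}$, passing through distinct vertices $x_1,\dots,x_{r+1}$ in order, and $r$ pairwise anticomplete twigs disjoint from $P$. In the $i$th twig, only the head has neighbors on $P$. It has at least one, and all of them lie in $P[x_i,x_{i+1}]$.

A garland is a flower with $r$ petals. Its core is $P$ together with those heads that are projects.

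**Lemma 2.** *For all $s\ge2$ and $r\ge1$ there is a $k$ with the following property. Every incidence graph of petal number at least $k$ contains, as an induced subgraph, a sunflower with $s$ legs, a spider with $s$ legs, or a garland with $r$ twigs.*

*Proof.* Suppose that neither of the first two occurs. Take a flower with $k$ petals. Shrink its core $K$ to a minimal connected set containing a neighbor of every petal, and delete all vertices outside the resulting flower.

*Step 1: every $x\in K$ is adjacent to fewer than $s$ petals and fewer than $s$ vertices of $K$.* The first bound holds because $x$, $s$ adjacent petals and their tips would induce a sunflower.

For the second, let $y\in K$ be a neighbor of $x$. Let $R_y$ be the component of $K-y$ containing $x$, and let $A_y=K\setminus R_y$. The set $A_y$ is connected, and $y$ is its only vertex with a neighbor in $R_y$. By minimality, some petal $a(y)$ has all its core neighbors in $A_y$.

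If $y'\in K$ is another neighbor of $x$, then $A_{y'}$ is connected, contains $y'\in R_y$ and avoids $y$. Thus $A_{y'}\subseteq R_y$, and symmetrically $A_y\subseteq R_{y'}$. The only possible edge between $A_y$ and $A_{y'}$ is then $yy'$, which is absent because $G$ is bipartite.

For each $y$, take a shortest path from $y$ to $a(y)$ within $A_y\cup\{a(y)\}$ and append the tip of $a(y)$. These paths are induced and pairwise anticomplete. Each has at least three vertices, and only its first vertex is adjacent to $x$. Truncating them gives a sunflower if $x$ is a project and a spider if $x$ is an agent. So there are fewer than $s$ of them.

*Step 2: finding a path with many twigs.* Let each petal mark one of its neighbors in $K$. At least $k/s$ vertices are marked. Take a breadth-first search tree of $K$. Starting at the root, repeatedly move to a child whose subtree has the most marked vertices, and stop when no proper descendant is marked. The resulting path $P$ is a shortest path in $K$, so it is induced.

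Call $x\in P$ *productive* if $x$ is marked or a subtree hanging off $P$ at $x$ contains a marked vertex. Along the walk, the number of marked vertices in the current subtree drops only on leaving a productive vertex, and then by a factor of at most $s$. It ends at one. Hence at least $\log_s k-1$ vertices are productive.

For each productive $x$, choose a marked vertex witnessing this and a petal that marked it. Let $Z_x$ consist of this petal, its tip, and the tree path from $x$ to the marked vertex with $x$ removed. The sets $Z_x$ are connected, pairwise disjoint and disjoint from $P$, and each has a neighbor on $P$.

Inside $Z_x$, take a shortest path to the tip from the set of vertices having a neighbor on $P$. This path has at least two vertices and ends at a project. Its first two or three vertices therefore form a twig in which only the head has neighbors on $P$.

Every edge between two different twigs has an end in $K$, and vertices of $K$ have degree less than $2s$. So $t$ twigs are joined by at most $6st$ edges. By Turán's theorem, at least $t/(12s+1)$ of them are pairwise anticomplete. Keeping a further $1/(2s)$ fraction, we may assume that their heads have distinct first neighbors on $P$. Call the heads $h_1,h_2,\dots$ and these neighbors $x_1,x_2,\dots$, in order along $P$. Their number tends to infinity with $k$.

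*Step 3: separating the twigs.* Color a triple $i<j<g$ red if $h_i$ has a neighbor in $P[x_j,x_g]$, and blue otherwise.

Suppose that $s+3s^2$ indices span only red triples, and renumber them consecutively. The $s^2$ subpaths $P[x_j,x_{j+1}]$ with $j=s+1,s+4,\dots,s+3s^2-2$ are pairwise anticomplete. Each contains a neighbor of each of $h_1,\dots,h_s$. These heads have degree at least $s^2\ge2s$, so they lie outside $K$ and are petals. By Step 1, no project on $P$ is adjacent to all of them.

Thus in each of the subpaths, some $h_i$ with $i\le s$ is adjacent to one project and nonadjacent to another. We may take these two projects at distance two on $P$. The same $h_i$ serves in at least $s$ subpaths, and it is the center of an induced spider with $s$ legs. This is a contradiction.

By Ramsey's theorem, for large $k$ there are $r+2$ indices spanning only blue triples. Renumber them consecutively. For $i\le r$, the head $h_i$ has no neighbor before $x_i$ and none in $P[x_{i+1},x_{r+2}]$. Hence $P[x_1,x_{r+1}]$ and the first $r$ twigs form a garland. ∎

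**Lemma 3.** *Fix a finite $\mathcal F$ for which $\mathcal F$-free instances have unbounded petal number. Given $k$, we can construct an $\mathcal F$-free flower with at least $k$ petals in time polynomial in $k$.*

*Proof.* If all sunflowers or all spiders are $\mathcal F$-free, use those. Otherwise, for some $s\ge 2$, no $\mathcal F$-free graph contains the sunflower or the spider with $s$ legs. By Lemma 2, there are then $\mathcal F$-free garlands with arbitrarily many twigs. We pump one of them, as in the pumping lemma for regular languages.

Let $\ell$ be the largest number of vertices of a pattern in $\mathcal F$. For a bipartite graph with a distinguished vertex, define its *type* as the set of isomorphism classes of its induced subgraphs on at most $\ell$ vertices. Here isomorphisms respect the sides, and also the distinguished vertex when it is included. There are finitely many types, and the type determines whether the graph is $\mathcal F$-free.

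Fix an $\mathcal F$-free garland with more twigs than there are types. Let $H_j$ consist of $P[x_1,x_{j+1}]$ and the first $j$ twigs, with $x_{j+1}$ distinguished. Two of these graphs, $H_i$ and $H_j$ with $i<j$, have the same type. In particular, $x_{i+1}$ and $x_{j+1}$ lie on the same side.

Let $S$ consist of $P[x_{i+1},x_{j+1}]$ and twigs $i+1,\dots,j$. Write $HS$ for the graph obtained by identifying the distinguished vertex of $H$ with the first path vertex of a new copy of $S$, and distinguishing the last path vertex instead. Then $H_iS=H_j$.

An induced subgraph of $HS$ is determined by its parts in $H$ and in $S$, so the type of $H$ determines the type of $HS$. By induction, $H_iS^k$ has the type of $H_i$. It is therefore an $\mathcal F$-free garland with at least $k$ twigs. Since $H_i$ and $S$ depend only on $\mathcal F$, it can be written down in polynomial time. ∎

*Proof of Theorem 1.* The FPTAS is given by Theorem 3 below. If the petal number is unbounded, Lemmas 3 and 1 give a polynomial-time reduction from Subset Sum. ∎

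For a single pattern, the boundary is explicit.

**Corollary 1.** *Assume P ≠ NP. UWO has a polynomial-time finite approximation on $\{F\}$-free instances if and only if $F$ is an induced subgraph of a matching, or of the crossing together with isolated projects.*

*Proof.* A flower with $k\ge2$ petals contains an induced matching of size $k$. By Example 1, it also contains a crossing together with $k-2$ isolated tips. So excluding any of the listed patterns bounds the petal number.

Conversely, if the petal number is bounded, then $F$ occurs in a spider and in a sunflower. The spider shows that every project of $F$ has degree at most two. Its copy in the sunflower therefore omits the center or uses at most two agents, which gives the two listed forms. ∎

### 4.3 Arbitrary Classes

If quasi-polynomial time is allowed, no assumption on the class is needed.

**Theorem 2.** *Assume that, for some $\eta>0$ and all large $\ell$, 3-SAT on inputs of length $\ell$ requires circuits of size $2^{\ell^\eta}$. Let $\mathcal C$ be any class of incidence graphs. Then UWO has a quasi-polynomial-time finite approximation on $\mathcal C$ if and only if the petal number in $\mathcal C$ is at most polylogarithmic in $n+m$.*

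*Proof.* Sufficiency follows from Theorem 3. For necessity, suppose an algorithm runs in time $2^{O(\log^a|I|)}$ with $a\ge1$. Fix a polynomial reduction taking formulas of length $\ell$ to Subset Sum instances of length at most $\ell^b$, and let $c>ab/\eta$.

If the petal number is not polylogarithmic, then $\mathcal C$ has members with arbitrarily large petal number $k\ge\log^c(n+m)$. Hard-wire such a graph and its flower into the reduction of Lemma 1, ignoring surplus petals. For $\ell=\lfloor k^{1/b}\rfloor$, the resulting instances have size polynomial in $n+m$. We obtain circuits for 3-SAT of size $2^{O(k^{a/c})}=2^{O(\ell^{ab/c})}$ for infinitely many $\ell$, a contradiction. ∎

## 5 An Algorithm for Bounded Petal Number

**Theorem 3.** *On instances of petal number at most $k$, each of UWO, UWO-WP and SUKP has a $(1-\epsilon)$-approximation running in time $m^k\cdot\mathrm{poly}(|I|/\epsilon)$. The polynomial does not depend on $k$, and the algorithm need not know $k$.*

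The proof uses two lemmas. The *pieces* of a bundle $W$ are the project sets of the components of $G[W\cup N_W]$. A *block* is a bundle with exactly one piece. Every piece is a block, and $C$, $\mathrm{SW}$ and $\mathrm{PE}$ are additive over pieces.

**Lemma 4.** *An instance of petal number at most $k$ has at most $m^{k+1}$ blocks.*

*Proof.* Let $U$ be a block, and consider the demand sets that meet $U$ without being contained in it. Let $Z\subseteq M\setminus U$ be a minimal set meeting all of them. By minimality, for each $q\in Z$ one of these sets meets $Z$ in $q$ alone. The corresponding agents are the petals of a flower with core $U\cup N_U$ and tips $Z$. Hence $|Z|\le k$.

For any $p\in U$, the block $U$ is the piece of $M\setminus Z$ containing $p$. There are $m$ choices of $p$, and at most $m^k$ choices of $Z\subseteq M\setminus\{p\}$. ∎

**Lemma 5.** *Give each block a polynomial-time computable score $\sigma\in\{0,\dots,Q\}\cup\{-\infty\}$ and rational weight $\omega$. Extend both to bundles by summing over pieces. In time $m^k\cdot\mathrm{poly}(|I|,Q)$, we can list all blocks and find a minimum-weight bundle of every attainable finite score.*

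*Proof.* For $X\subseteq M$, let $T_X$ be the table of answers for bundles contained in $X$. It has at most $mQ+1$ entries, and $T_\emptyset$ contains only the empty bundle.

If $X$ has pieces $U_1,\dots,U_r$, then the pieces of any $W\subseteq X$ are exactly the pieces of the sets $W\cap U_h$. So $T_X$ is the min-plus convolution of $T_{U_1},\dots,T_{U_r}$.

If $U$ is a block, then a bundle within $U$ either equals $U$ or lies within $U\setminus\{q\}$ for some $q\in U$. So $T_U$ can be computed from at most $m^2$ tables of smaller blocks.

Compute $T_M$ by this recursion, storing the table of each block. Lemma 4 gives the time bound. Every block is visited, since a block properly contained in $U$ lies in a piece of some $U\setminus\{q\}$. ∎

*Proof of Theorem 3.* Let $W^*$ be an optimal bundle for the problem at hand.

For UWO, list the blocks and let $\mu$ be the largest welfare of a block costing at most $B$. If no such block has positive welfare, return $\emptyset$. Otherwise $0<\mu\le\mathrm{SW}(W^*)$. Use $\omega=C$. Set $\sigma(U)=\lfloor m\,\mathrm{SW}(U)/(\epsilon\mu)\rfloor$ if $C(U)\le B$ and $\mathrm{SW}(U)\ge0$, and $\sigma(U)=-\infty$ otherwise.

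By optimality, each of the at most $m$ pieces of $W^*$ has nonnegative welfare. So the table contains a bundle $W$ with score $\sigma(W^*)$ and cost at most $C(W^*)$. It satisfies
$$\mathrm{SW}(W)\ge\frac{\epsilon\mu}{m}\,\sigma(W^*)\ge\mathrm{SW}(W^*)-\epsilon\mu\ge(1-\epsilon)\,\mathrm{SW}(W^*).$$
We return the best feasible table entry. For SUKP, replace $\mathrm{SW}(W)$ by $z(N_W)$ throughout.

For UWO-WP, let $e_i=z_i-\min(b_i,z_i)\ge0$, so that $\mathrm{SW}(W)=\mathrm{PE}(W)+e(N_W)$. Try each of the at most $n+1$ possibilities for $\mu=\max(\{0\}\cup\{e_i:i\in N_{W^*}\})$. Since $\mathrm{PE}(W^*)\ge0$, we have $\mu\le\mathrm{SW}(W^*)$. Use $\omega=-\mathrm{PE}$ and
$$\sigma(U)=\sum_{i\in N_U}\left\lfloor\frac{n\min(e_i,\mu)}{\epsilon\mu}\right\rfloor,$$
with $\sigma=0$ if $\mu=0$.

The entry $W$ of score $\sigma(W^*)$ has $\mathrm{PE}(W)\ge\mathrm{PE}(W^*)\ge0$ and $e(N_W)\ge e(N_{W^*})-\epsilon\mu$. It is thus feasible and has welfare at least $(1-\epsilon)\mathrm{SW}(W^*)$. We return the best feasible entry over all trials. ∎

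## 6 Optimality of the Exponent

**Theorem 4.** *Assume SETH. For every $\delta\in(0,1)$ and $c\ge1$ there is a $k$ such that, on instances of petal number at most $k$:*

1. *UWO has no finite approximation running in time $O(m^{(1-\delta)k}|I|^c)$;*
2. *neither UWO-WP nor SUKP has a $(1-\epsilon)$-approximation scheme running in time $O(m^{(1-\delta)k}(|I|/\epsilon)^c)$.*

We encode a truth assignment by how far each of $k$ chains of projects is funded. Expressing clauses in this way calls for agents with negative values. We cancel these with a bonus that depends only on the total number of funded projects, and we use one spare chain to keep that number fixed.

*Proof.* Take a $d$-CNF formula with $\nu$ variables and $R\ge1$ distinct clauses. Split the variables into $k-1$ groups of size $\lceil\nu/(k-1)\rceil$, padding if needed. Let $L=2^{\lceil\nu/(k-1)\rceil}$ and $T=(k-1)(L-1)$. Number the assignments to each group from $0$ to $L-1$.

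*Projects.* Create a chain of $L-1$ projects for each group, and a spare chain of $T$ projects. Each chain project costs $1$. Add one further project, the *hub*.

A *stack* is a set $X$ consisting of a prefix of each chain. Its first $k-1$ prefix lengths specify an assignment, and we write $\mathrm{sat}(X)$ for the number of clauses this assignment satisfies. Thanks to the spare chain, every assignment arises from a stack of size exactly $T$.

The truth value $f(x)$ of one clause depends on a vector $x$ of at most $d$ prefix lengths. Telescoping in each coordinate gives
$$f(x)=\sum_{0\le y\le x}\ \sum_{\beta}(-1)^{|\beta|}f(y-\beta),$$
where $\beta$ ranges over 0/1 vectors, and $f=0$ if a coordinate is negative. The condition $y\le x$ says that the stack contains a particular set of at most $d$ projects. Summing over the clauses yields
$$\mathrm{sat}(X)=\mathrm{sat}(\emptyset)+\sum_{Y\subseteq X,\ 1\le|Y|\le d}w_Y,$$
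with integers $w_Y$ that do not depend on $X$ and satisfy $|w_Y|\le\lambda:=2^dR$.

*Agents.* For every nonempty set $Y$ of at most $d$ chain projects, create an agent of value $\lambda+w_Y\ge0$. She demands the hub and the smallest stack containing $Y$.

If two projects lie on the same chain, or one of them is the hub, then the sets of agents demanding them are nested. They cannot both be tips of one flower. So the petal number is at most $k$.

*The gap.* Let $g(t)=\sum_{h=1}^d\binom th$ and $\Theta=\lambda g(T)+R-\mathrm{sat}(\emptyset)$. Note that $\Theta\ge2T$. Consider a bundle $W$ consisting of the hub and $t'\le T$ chain projects. Let $X$ be the largest stack in $W$, and let $t=|X|\le t'$. Then
$$z(N_W)=\lambda g(t)+\mathrm{sat}(X)-\mathrm{sat}(\emptyset).$$
Put $\Phi(W)=z(N_W)+T-t'$. Since $g(T)-g(t)\ge T-t$ and $\lambda\ge2$,
$$z(N_W)\le\Phi(W)\le\Theta-(T-t)-(R-\mathrm{sat}(X)).$$
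Both inequalities are tight when the chain projects of $W$ form a stack of size $T$. Hence the maxima of $z(N_W)$ and $\Phi(W)$ equal $\Theta$ if the formula is satisfiable, and are at most $\Theta-1$ otherwise.

A bundle without the hub satisfies nobody. We complete the instance in one of three ways.

- For UWO, the hub costs $\Theta-T-\frac12$ and $B=\Theta-\frac12$. A feasible bundle containing the hub has welfare $\Phi(W)-\Theta+\frac12$. So the optimum is positive exactly when the formula is satisfiable.
- For UWO-WP, the hub is free and all agents above have budget zero. Add an agent who demands only the hub and has value and budget $T$. The bound on the petal number still holds. The nonempty feasible bundles are exactly those considered above, and their welfare is $\Phi(W)$.
- For SUKP, the hub is free and $B=T$.

In the last two cases, a $(1-\epsilon)$-approximation with $\epsilon=1/(2\Theta)$ decides satisfiability.

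*Running time.* Fix $d$ and $k$, and let $\nu$ grow. Then $m=O(2^{\nu/(k-1)})$. The quantities $|I|$ and $\Theta$ and the construction time are all $m^{O(d)}$, with an absolute constant in the exponent.

Suppose that, for some $\delta$ and $c$, one of the algorithms in the statement exists for every $k$. Then $d$-SAT can be solved in time $m^{(1-\delta)k+O(cd)}$. For each $d$, a sufficiently large $k$ makes this $O(2^{(1-\delta/2)\nu})$, contradicting SETH. ∎

## 7 Two Laminar Families

Projects are often classified in two ways, for example by district and by purpose. This suggests allowing a union of two laminar families. For UWO, Lemma 1 already rules this out: the demand sets of a spider, together with a singleton for each tip, form two partitions. For UWO-WP, the restriction gives no advantage over the general case.

**Theorem 5.** *Single-minded UWO-WP reduces in polynomial time, preserving objective values, to the case in which the demand sets form two partitions of the projects. This case has no FPTAS unless P = NP.*

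*Proof.* Discard projects that nobody demands, and let $\Lambda=1+B+C(M)$. The new projects are the pairs $(i,j)$ with $j\in D_i$, each of cost $\Lambda$. Agent $i$ demands row $i$ and keeps her value and budget. For each old project $j$, a new agent demands column $j$. If this column has $n_j$ entries, her value and budget both equal $\Lambda n_j-C_j$. The rows and the columns are the two partitions.

A fully funded column and its agent contribute $-C_j$ to both $\mathrm{PE}$ and $\mathrm{SW}$. A partly funded column contributes at most $-\Lambda$, while the row agents contribute at most $B$ to $\mathrm{PE}$. So every feasible bundle is a union of columns. The union of the columns indexed by $W$ has the same $\mathrm{PE}$ and $\mathrm{SW}$ as $W$ had originally.

Finally, take $d=3$ and $k=\nu+1$ in the construction of Theorem 4. The instance size and $\Theta$ are then polynomial in $\nu$, so an FPTAS would decide 3-SAT in polynomial time. ∎

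**Remark 1.** The lower bounds for UWO-WP cannot be strengthened to exclude every finite ratio. For each agent $i$, find a bundle $W_i\supseteq D_i$ maximizing $\mathrm{PE}$. This takes polynomial time, by making $D_i$ free and using the polynomial-time maximization of $\mathrm{PE}$ for single-minded agents [3, Lemma 4]. If $i$ has the largest $e_i$ among the agents satisfied by an optimum $W^*$, then $W_i$ is feasible and
$$\mathrm{SW}(W_i)\ge\mathrm{PE}(W^*)+e_i\ge\mathrm{SW}(W^*)/n.$$
So the best feasible bundle among $\emptyset,W_1,\dots,W_n$ is an $n$-approximation. For single-minded agents, weak participation thus makes a finite ratio possible, which reverses its effect in the additive setting.

## 8 Conclusion

Laminar families are the first level of a hierarchy indexed by the petal number. The approximation schemes of Aziz et al. extend to level $k$ at a cost of $m^k$, and under SETH this exponent is asymptotically optimal. For UWO, no class defined by finitely many patterns is approximable beyond the hierarchy unless P = NP. Remark 1 shows that a classification for UWO-WP must take a different form. Determining exactly which classes admit an FPTAS under weak participation remains open.
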